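# The Pass Complexity of Cascaded Norms in Data Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cascade of depth $d$ is a norm on $d$-dimensional arrays obtained by applying a symmetric norm along each axis in turn. For every cascade of constant depth and every $D\ge2$, we determine, up to polylogarithmic factors, the space needed for a $D$-approximation with polylogarithmically many passes over a turnstile stream. The bound is an explicit formula. It is attained with $\lceil d/2\rceil$ passes and polylogarithmic update time. This number of passes is optimal: for every $d\ge3$, some cascade of depth $d$ needs polynomially more space with one pass fewer. We also show that a single pass always suffices if the space is squared.

**Keywords:** streaming, sketching, cascaded norms, multiple passes

## 1. INTRODUCTION

Nelson and Woodruff [15] estimate the Manhattan norm in nearly optimal space and update time by separating the heavy coordinates from the rest. They can do this after the stream has ended, because a heavy coordinate spoils only its own bucket. One application they give is to cascaded norms of tables, such as $\ell_1(\ell_2)$.

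In a deeper cascade, a heavy object is an entire subarray, and it can spoil many counters. With several passes one could find it first and ignore it afterwards. We ask whether extra passes really save space, how much they save, and how many are useful.

Fix a constant $d$. For $r\in[d]$, let $\nu_r$ be a norm on $\mathbb R^{n_r}$ that is invariant under permutations and sign changes, with $\nu_r(e_1)=1$. Identify the $n=n_1\cdots n_d$ coordinates of $x$ with the leaves of a tree whose nodes at depth $r-1$ have $n_r$ children. Put $\|x\|_u=|x_u|$ at a leaf $u$. At a node $v$ of depth $r-1$, let $\|x\|_v$ be the $\nu_r$-norm of the values at its children. The *cascade* $\|x\|$ is the value at the root.

Let $\varphi_r(j)$ be the $\nu_r$-norm of a vector with $j$ ones and zeros elsewhere. A *shape* is a tuple $k$ of powers of two with $k_r\le n_r$. Write $\varphi(k)=\prod_r\varphi_r(k_r)$. For two shapes $k,N$, put
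$$R_r=\prod_{q\le r}\frac{N_q}{k_q},\qquad E=R_d\,\frac{\varphi(k)^2}{\varphi(N)^2}.$$
Let $r_0$ be the first $r$ with $N_r<k_r$, or $d$ if there is none. For $D>0$, define
$$S(D)=\max\Big\{1,\ \max_{k,N}\ \min\{R_{r_0},R_{r_0+1},\dots,R_d,\ E/D^2\}\Big\}.$$

**Notation:** The stream has $m$ updates of magnitude at most $M$. The symbols $O^*,\Omega^*$ hide powers of $\log(nmM/\varepsilon)$ whose exponents may depend on $d$. A $D$-approximation lies in $[\|x\|/D,\|x\|]$ with probability at least $2/3$. Our algorithms access the $\nu_r$ through an evaluation oracle. Our lower bounds use $m,M=n^{O(1)}$.

**Our Main Contribution.** We prove the following three theorems.

**THEOREM 1.** *Consider a cascade of constant depth $d$, and let $D\ge2$.*

*(a) A $D$-approximation can be computed in $\lceil d/2\rceil$ passes with $O^*(S(D))$ bits and $O^*(1)$ update time. The same holds for a $(1+\varepsilon)$-approximation with $O^*(S(2)\,\varepsilon^{-O(d)})$ bits.*

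*(b) Every $P$-pass $D$-approximation needs $\Omega^*(S(D)/P)$ bits.*

**THEOREM 2.** *For every fixed $P\ge1$, there are $\gamma>0$ and an infinite family of explicit cascades of depth $2P+1$ for which every $P$-pass $n^\gamma$-approximation needs $\Omega(n^\gamma S(2))$ bits.*

**THEOREM 3.** *For every cascade of constant depth and every $D\ge2$, a $D$-approximation can be computed in one pass with $O^*(S(D)^2)$ bits and $O^*(1)$ update time.*

Thus norm estimation has an infinite pass hierarchy: for every $P$, pass $P+1$ saves a polynomial factor for some norm. The first example is $\ell_{3/2}(\ell_1(\ell_\infty))$ on $c^3\times c^2\times c^4$ arrays. A 2-approximation takes $O^*(c^4)$ bits in two passes and $\Omega^*(c^5)$ bits in one.

The formula is easy to evaluate. It equals 1 for $\ell_1$. For $\ell_p(\ell_q)$ on $h\times h$ matrices with $1\le q\le2$ and $q<p$, it equals $\Theta(1+h^{1-q/p}/D^q)$. Indeed, $R_2^{1-q/2}E^{q/2}=R_1^{1-q/p}$ gives the upper bound, and $N\approx(h,1)$, $k\approx(1,h^{q/p}D^q)$ attains it.

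We do not optimize the dependence on $\varepsilon$, and our computation after each pass takes time polynomial in $n$. We also do not determine the exact space for fewer than $\lceil d/2\rceil$ passes.

### 1.1 Previous Work

| Paper | Norms | Approximation | Passes |
|---|---|---|---|
| [15] | $\ell_1$ | $1+\varepsilon$ | 1 |
| [3, 12] | $\ell_p(\ell_q)$ | constant | 1 |
| [8] | every symmetric norm | $D\ge1.1$ | 1 |
| [14] | $\ell_p(\ell_q)$, $q>2$ | large $D$ | 1 |
| this work | every constant-depth cascade | $D\ge2$ | $\lceil d/2\rceil$, necessary in general |

**Figure 1: Settings in which the space is determined up to polylogarithmic factors.**

The closest results are those of Błasiok et al. [8] for $d=1$, and of Jayram and Woodruff [12] and Andoni, Krauthgamer and Onak [3] for $\ell_p(\ell_q)$. All concern depth at most two, where Theorem 1 shows that one pass is enough. Andoni, Krauthgamer and Razenshteyn [4] characterize the norms with constant-size sketches by an embedding condition, which does not determine the space when it is large.

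Woodruff and Zhou [17] separate one pass from two for $F_p$, $p>2$, through the dependence on $\varepsilon$. Our separations persist at polynomial approximation factors. Round hierarchies for pointer chasing are classical [16]. Here the hard function must be a norm.

### 1.2 Our Techniques

For each shape $k$ we subsample the nodes of depth $r$ at rate about $1/k_r$, in the manner of Indyk and Woodruff [11]. The largest few children of a node form its *head*. Losing them barely changes the quantiles of rank near $k_r$. The definition of $S$ guarantees that the sample is easy to recover once its heads are removed. One pass can trim two further levels of the tree. To decide what to trim, we estimate tails from the buckets that avoid the heads, as in [15].

The lower bounds use the Hellinger distance method of Bar-Yossef et al. [5], together with inequalities for Hilbert-valued maps, an idea from [2, 12]. For Theorem 2 we add a step that is sensitive to passes. If some noise has been invisible so far, its sum can be cancelled at a player who is about to stay silent. The noise then only smooths the transcript distribution, and this hides the next layer for almost another pass.

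## 2. PRELIMINARIES

The vector $x$ starts at zero, and an update adds an integer to one coordinate. Space is measured in bits and time in word operations. As in [8], the oracle evaluates $\nu_r$ on succinctly described vectors. Put $L=\lceil\log(4nmM/\varepsilon)\rceil$. There are at most $L^d$ shapes. "With high probability" means with failure probability $2^{-CL}$ for a large constant $C$.

Appending a level with $n_{d+1}=1$ changes neither the norm nor $S$, so we assume that $d$ is even. The AMS sketch [1] detects $x=0$, so our algorithms assume $\|x\|\ge1$.

Symmetric norms are monotone, $\varphi_r(j)$ is nondecreasing, and $\varphi_r(j)/j$ is nonincreasing. Rank the children of each node by decreasing $\|x\|_v$. The *class* of rank $i$ is the largest power of two that is at most $i$. A node has at most $K$ children of class $K$. If the path to a leaf $u$ has classes $N=(N_1,\dots,N_d)$, then
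$$|x_u|\le\|x\|/\varphi(N).\tag{1}$$

For nonnegative vectors $a,a'$ and $\lambda\ge1$, we also have
$$\#\{i:a'_i>\tau\}\le\lambda\,\#\{i:a_i>\tau\}\ \text{ for all }\tau>0\quad\Longrightarrow\quad\nu_r(a')\le\lambda\nu_r(a).\tag{2}$$
This follows from Ky Fan's dominance theorem [7, Chapter IV], since the sum of the $j$ largest entries of $a$ is $\int_0^\infty\min\{j,\#\{i:a_i>\tau\}\}\,d\tau$.

Write $y_v$ for the restriction of a vector $y$ to the leaves below $v$, and define
$$F_r(y)=\sum_{v\text{ of depth }r}\min\{1,\|y_v\|_2^2\}.$$
This is subadditive over disjoint supports and cannot increase when coordinates are erased. If $F_d(y)\le W$, then at most $W$ entries exceed 1 in magnitude, and the others have squared norm at most $W$. CountSketch [9] then estimates every entry within $\pm1$ with high probability, using $O^*(W)$ bits and $O^*(1)$ update time.

## 3. THE STREAMING ALGORITHM

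### 3.1 The Trim data structure: removing heavy subtrees

**LEMMA 4.** *For an absolute constant $C_0$, a linear sketch with $O^*(1)$ space and update time returns a value in $[F_r(y),C_0F_r(y)]$ with high probability.*

PROOF. Write $F=F_r(y)$. For each power of two $h\le n$, keep the nodes of depth $r$ pairwise independently with probability $1/h$. Let $X_h$ be the contribution of the kept nodes to $F$. Then $h\min\{1,X_h\}=h\min\{1,\|y_{\rm kept}\|_2^2\}$, which an AMS sketch estimates within a factor of two.

By Markov's inequality, this quantity is at most $10F$ with probability $0.9$. If $F<40$, it is at least $F/40$ for $h=1$. Otherwise choose $h$ with $40\le F/h<80$. Chebyshev's inequality gives $X_h\ge1$ with probability $0.9$, and then the quantity exceeds $F/80$. Take medians of $O(L)$ repetitions, maximize over $h$, and rescale. ∎

Fix $\Delta=\Theta(L)$ and allowances $\Delta_q\in\{0,\Delta\}$. A *trimming* is a set $H$ of nodes containing at most $\Delta_q$ children of each node of depth $q-1$. Let $y\setminus H$ be $y$ with the subtrees rooted in $H$ erased.

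**LEMMA 5.** *Let $r\le d-2$ and $W\ge1$. There is a one-pass algorithm* Trim*, with $O^*(W)$ space and $O^*(1)$ update time, that either fails or outputs a trimming $H'$ of size $O^*(W)$.*

*Suppose that $F_r(y)\le W$, and that $F_{r+2}(y\setminus H)\le W$ for some trimming $H$ confined to depths at most $r+1$. Then with high probability* Trim *succeeds and $F_{r+2}(y\setminus H')\le C_1\Delta W$, for a constant $C_1$.*

PROOF. Call $g(v)=F_{r+2}(y_v)$ the weight of $v$. A *table* hashes the nodes of depth $r$ into $100\lceil W\rceil$ groups. It hashes each node of depth $r+1$ into one of $100\Delta$ cells in its parent's group. Both hash functions are pairwise independent. Each cell estimates its total weight by Lemma 4. We keep two independent families of $O(L)$ tables.

At most $W$ nodes of depth $r$ have $\|y_v\|_2>1$. The others have total weight at most $W$. Hence, for fixed $v$, the other nodes in its group have total weight at most 1 with probability $0.98$.

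Let $\mathrm{tail}(v)$ be the weight of the children of $v$ outside $H$. A given child $c$ avoids the cells of its siblings in $H$ with probability $0.99$. Taking medians over the first family therefore gives, for all $v$ of depth $r$ and all their children $c$,
$$g(v)\le\hat g(v)\le C_0(g(v)+1),\qquad g(c)\le\hat g(c)\le C_0(g(c)+\mathrm{tail}(v)+1).$$

List the nodes with $\hat g(v)>2C_0$, and fail if there are more than $W$. A listed node has $\|y_v\|_2^2\ge g(v)>1$, so under the hypothesis we do not fail. An unlisted node has $g(v)\le2C_0\min\{1,\|y_v\|_2^2\}$. The unlisted nodes thus have total weight at most $2C_0W$.

For each listed $v$, put its $\Delta_{r+1}$ children of largest $\hat g$ into $H'$. If a child $c\in H$ is not chosen, then some child $c'\notin H$ is, and so
$$g(c)\le\hat g(c')\le C_0(2\,\mathrm{tail}(v)+1).$$
The weight $\mathrm{rest}(v)$ of the unchosen children is therefore $O(\Delta)(\mathrm{tail}(v)+1)$.

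In each table of the second family, add up the cells of $v$'s group that contain no chosen child of $v$. Each unchosen child is omitted with probability at most $0.01$. So at least half of $\mathrm{rest}(v)$ is counted with probability $0.98$. Twice the median is a number $\omega(v)$ satisfying
$$\mathrm{rest}(v)\le\omega(v)\le O(\Delta)(\mathrm{tail}(v)+1).$$

Finally, add to $H'$ a trimming of depths at most $r$ that minimizes the total $\omega$ of the surviving listed nodes. It is found bottom-up, by discarding at each node the allowed number of children with the largest positive surviving totals. The part of $H$ at these depths is a candidate of cost $O(\Delta W)$, which proves the bound. ∎

### 3.2 The final algorithm

The algorithm in Figure 2 has parameters $\theta>0$ and $0<\varepsilon\le1/(8d)$. Take $\Delta$ even. Let $\Lambda=\Theta(\Delta L^d/\varepsilon^2)$ be a sufficiently large power of two, and set
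$$\delta=\frac1{100L^d},\qquad\Gamma=\frac{8\Lambda}{\delta},\qquad W_i=(C_1\Delta)^{i-1}\cdot\frac{2d\,L^d\Lambda^d\Gamma^{2d}}{\delta}\,S(\theta).$$

> 1. For each depth $r$ and power of two $K\le n_r$, sample the nodes of depth $r$ at rate $\pi_K=\min\{1,\Lambda/K\}$. Use $\Delta$-wise independent hashing, independently for different depths. A node of depth $r$ is *alive* for $(k_1,\dots,k_r)$ if, for each $q\le r$, the depth-$q$ node on its path is in the sample for $k_q$.
> 2. Perform Steps 3 and 4 in parallel for every shape $k$ and every power of two $1\le A\le2mM$. Let $t=\theta A/\varphi(k)$, and let $y$ be $x/t$ restricted to the alive leaves. Set $\Delta_r=\Delta$ if $k_r>\Lambda$, and $\Delta_r=0$ otherwise.
> 3. **Pass $i<d/2$:** Run Trim on $y$ with $r=2i$ and bound $W_i$. Store $H'$ in a dictionary, and replace $y$ by $y\setminus H'$ in later passes.
> 4. **Pass $d/2$:** Estimate $F_d(y)$ by Lemma 4, and fail if the estimate exceeds $C_0W_{d/2}$. Also maintain a CountSketch for the bound $C_0W_{d/2}$.
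> 5. **Estimator:** Take the least $A$ for which no run fails. For an alive leaf $u$, let $\mathrm{Est}(u;k)$ be $t$ times the magnitude of its CountSketch estimate. For an alive node $v$ of depth $r-1$, let $\mathrm{Est}(v;k_{<r})=\nu_r(b)$. Here, if $i\in[n_r]$ has class $K$, then $b_i$ is the $\lceil\pi_Ki\rceil$-th largest value of $\mathrm{Est}(c;k_{<r},K)$ over the alive children $c$, or 0 if there are too few.

**Figure 2: The algorithm for cascades.**

**LEMMA 6.** *If $\|x\|\le A$, then no run for $A$ fails, with probability at least $0.98$.*

PROOF. Fix $k$. Call a node of depth $r$ a *head* if its class is at most $k_r/\Gamma$. Heads exist only at depths with $\Delta_r=\Delta$. The expected number of sampled heads among the children of a node is at most $2\Lambda/\Gamma=\delta/4$. By $\Delta$-wise independence, the alive heads form a trimming with high probability. With probability $1-\delta/4$, no head of depth 1 is alive.

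Let $y^r$ be the initial $y$ with all heads of depth less than $r$ erased. We claim that $F_r(y^r)\le W_1$ for every $r$, with probability $1-\delta/2$.

Split $y^r$ into at most $L^d$ pieces according to the class sequence $N$ of a leaf. For a given piece, let $r'$ be the first index with $N_{r'}\le k_{r'}/\Gamma$, or $d$ if there is none. Then $r'\ge r$. Define $N'_q=\max\{N_q,k_q\}$ for $q<r'$, and $N'_q=N_q$ otherwise. We have
$$r_0(k,N')=r',\qquad R_q(k,N)\le R_q(k,N'),\qquad E(k,N)\le\Gamma^{2d}E(k,N').$$
By the definition of $S(\theta)$, either $R_q(k,N)\le S(\theta)$ for some $q\ge r$, or $E(k,N)/\theta^2\le\Gamma^{2d}S(\theta)$.

For any $q\ge r$, the $F_r$-value of the piece is at most the number of alive nodes with classes $N_1,\dots,N_q$. This has expectation at most $\Lambda^dR_q$. The value is also at most the squared Euclidean norm of the piece, which by (1) has expectation at most $\Lambda^dE/\theta^2$. In both cases the expectation is at most $\Lambda^d\Gamma^{2d}S(\theta)$. Summing over $r$ and the pieces, and applying Markov's inequality, proves the claim.

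Initially $y=y^2$, so $F_2(y)\le W_1$. Apply Lemma 5 repeatedly, with $H$ the alive heads of depth at most $2i+1$. It shows that $F_{2i}(y)\le W_i$ at the start of pass $i$, so the run succeeds. A union bound over $k$ finishes the proof. ∎

**LEMMA 7.** *With high probability, for every $A$ with no failed run, the estimate at the root is $(1\pm4d\varepsilon)\|x\|\pm L^d\theta A$.*

PROOF. Call a node of depth $r$ *spoiled* for $k_{\le r}$ if some run with a shape extending $k_{\le r}$ puts it in a trimming. A node has at most $d\Delta L^d\le\varepsilon\Lambda/4$ spoiled children, and none when the sampling rate is 1. We show by downward induction that, for an alive node $v$ of depth $r$ with no spoiled node on its path,
$$\mathrm{Est}(v;k_{\le r})=(1\pm2\varepsilon)^{d-r}\|x\|_v\pm\frac{L^{d-r}\theta A}{\prod_{q\le r}\varphi_q(k_q)}.\tag{3}$$
For leaves this follows from the test in Step 4.

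Let $v$ have depth $r-1$ and child values $a_1\ge a_2\ge\cdots$, extended by zeros. A sum of $\Delta$-wise independent indicators with mean $\mu$ deviates by $z$ with probability at most $8((\Delta\mu+\Delta^2)/z^2)^{\Delta/2}$ [6]. So with high probability, for all $K>\Lambda$ and $j\le\min\{4K,n_r\}$, the sample contains $\pi_Kj\pm\varepsilon\Lambda/4$ of the first $j$ children.

Let $i$ have class $K>\Lambda$. Fewer than $\pi_Ki$ sampled children are spoiled or have rank below $(1-\varepsilon)i$. If $\lfloor(1+\varepsilon)i\rfloor\le n_r$, at least $\lceil\pi_Ki\rceil$ unspoiled sampled children have rank at most $(1+\varepsilon)i$. Hence, up to the errors in (3),
$$a_{\lfloor(1+\varepsilon)i\rfloor}\le b_i\le a_{\lceil(1-\varepsilon)i\rceil}.$$
The same holds for $K\le\Lambda$, when every child is present.

Suppose that exactly $j\ge1$ entries of $a$ exceed a threshold. Then at least $(j-\varepsilon)/(1+\varepsilon)\ge(1-2\varepsilon)j$ entries of the left vector do, and at most $(1+2\varepsilon)j$ entries of the right vector do. By (2), the left vector has norm at least $(1-2\varepsilon)\nu_r(a)$ and the right has norm at most $(1+2\varepsilon)\nu_r(a)$.

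The additive error in class $K$ occupies at most $K$ coordinates, so taking its norm cancels the factor $\varphi_r(K)$. There are at most $L$ classes. This proves (3). ∎

PROOF OF THEOREM 1(a). By Lemma 6, the selected $A$ is at most $2\|x\|$. Put $\alpha=L^d\theta$. With $\alpha=\varepsilon$, the estimate is $(1\pm O(\varepsilon))\|x\|$. After rescaling, this gives the $(1+\varepsilon)$-approximation and also handles $D<8$.

For $D\ge8$, take $\varepsilon=1/(8d)$ and $\alpha=D/16$, and output
$$Z=\max\{A/2,\ (\mathrm{Est}-\alpha A)/2\}.$$
Then $Z\le\|x\|\le2(\mathrm{Est}+\alpha A)\le(4+8\alpha)Z\le DZ$.

The space bounds follow from $S(\theta)\le(D/\theta)^2S(D)$ for $\theta\le D$. There are $O^*(1)$ runs, each taking $O^*(1)$ time per update. The estimator enumerates the tree depth-first and retains only the $2\Lambda$ largest child estimates for each class. ∎

### 3.3 A single pass

PROOF OF THEOREM 3. Omit Step 3, and enlarge the bound in Step 4 to $O^*(S(D)^2)$. Lemma 7 is unaffected. It suffices to show that $\|x\|\le A$ implies $\|y\|_2^2=O^*(S(D)^2)$ with probability $1-\delta$.

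Put $\beta=\delta/(2L^d\Lambda^d)$. With probability $1-\delta/2$, every piece $N$ that has some $R_r<\beta$ has no alive leaves.

For any other piece, repeatedly double the first coordinate of $N$ that is smaller than the corresponding coordinate of $k$. Each doubling decreases $E$ by a factor of at most 2. After $j$ doublings, $R_r\ge2^j\beta$ for every $r$ at or beyond the current $r_0$.

Stop when $2^j\beta>S(D)$, or when $N\ge k$ coordinatewise, in which case $E\le R_d$. In either case the definition of $S(D)$ forces the final $E/D^2$ to be at most $S(D)$. The original piece therefore has $E/D^2\le2S(D)^2/\beta$. Its expected squared norm is at most $\Lambda^dE/\theta^2=O^*(S(D)^2)$, and Markov's inequality applies. ∎

## 4. A LOWER BOUND FOR ANY NUMBER OF PASSES

### 4.1 Transcripts

Let $T\ge2$ be a constant number of players. Player $j$ inserts $y_j+Z_j\in\mathbb Z^n$, where the *noises* $Z_j$ are independent. A $P$-pass algorithm yields $PT$ messages, sent in cyclic order. The last message says whether the output exceeds a fixed threshold. Let $s$ bound the total length, so that $s$ is $O(P)$ times the space.

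Fix the algorithm's random string, and let $\Pi_y$ be the distribution of the transcript, or of a specified prefix, given $y=(y_1,\dots,y_T)$. Expectations over $y$ will also average over this string. Write $v^{(j)}$ for the tuple with $v$ in position $j$ and zeros elsewhere, and put $v^{(j,j')}=v^{(j)}-v^{(j')}$.

We use the Hellinger metric $h^2(\mu,\mu')=1-\sum_\omega\sqrt{\mu(\omega)\mu'(\omega)}$, whose square is jointly convex. The following facts are from [5].

**(H1)** $h^2(\Pi_y,\Pi_{y+v^{(j)}})\le2h^2(\Pi_y,\Pi_{y+v^{(j,j')}})$ for $j\ne j'$. This follows from the factorization $\Pi_y(\omega)=\prod_jf_j(y_j,\omega)$ and the AM–GM inequality.

**(H2)** If a transcript has law $\mu_z$ given $z$, and $z'$ is an independent copy of $z$, then $\mathbf E\,h^2(\mu_z,\mu_{z'})=O(I(z;\text{transcript}))$. Over independent variables $z$, these mutual informations sum to at most $s$.

Draw $y_1,\dots,y_{T-1}$ uniformly from $[Q]^n$, and choose $y_T$ so that $\sum_jy_j=0$. Translating $y$ by a zero-sum tuple $w$ changes its law by $O(\|w\|_1/Q)$ in total variation. All our shifts have polynomial expected size. We take $Q$ to be a large enough power of $n$ that these errors remain $o(1)$ after multiplication by the polynomial factors below, and we omit them.

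For any family of distributions $\Pi_y$ indexed by zero-sum tuples, put
$$\Psi_{jj'}(v)=\mathbf E_y\,h^2(\Pi_y,\Pi_{y+v^{(j,j')}}),\qquad\Psi=\sum_{j\ne j'}\Psi_{jj'}.$$
Extend $y\mapsto\sqrt{\Pi_y}$ periodically from the box and apply Parseval's identity. Up to the omitted error, each of these functions has the form
$$\sum_\xi w_\xi\,(1-\cos\langle\xi,v\rangle),\qquad w_\xi\ge0.\tag{4}$$
In particular, its square root is subadditive. If $v_1,\dots,v_l$ are independent and have characteristic functions with values in $[0,1]$, then (4) also gives
$$\mathbf E\,\Psi(v_1)\le\mathbf E\,\Psi(v_1+\dots+v_l)\le\sum_i\mathbf E\,\Psi(v_i),\tag{5}$$
and likewise for each $\Psi_{jj'}$.

Below, $\zeta$ denotes a fresh variable equal to $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Its characteristic function is $\cos^2(\xi/2)$.

### 4.2 Proof of Theorem 1(b)

We may assume $S(D)>1$. Let $k,N$ attain it, put $r=r_0$, and take $T=2$. At each depth $q$, use only the first $\max\{k_q,N_q\}$ children of every node.

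For $H\in\{k,N\}$, define a random vector $z^H_v$ recursively. At a leaf it is $\zeta e_v$. At depth $q-1$ it is a sum of $H_q$ independent vectors $z^H_c$, each with its own uniformly random child $c$.

A *jump* is zero with probability $1/2$, and otherwise is $z^N_v$ for a uniform node $v$ of depth $r$. Each player's noise is a sum of $J=N_1\cdots N_r$ independent jumps. The *signal* is $V=t\,z^k_{\rm root}$, for an integer $t$ chosen below.

**The signal changes the transcript.** With high probability, each node of depth $r-1$ receives $O(N_r\log n)$ jumps, and each node of depth $r$ receives $O(\log n)$. Also, in every recursive choice, each child is selected $O(\log n)$ times. The total noise then has norm at most some $A=O^*(\varphi(N))$. The same argument gives $\mathbf E\|z^k_{\rm root}\|^2=O^*(\varphi(k)^2)$.

On the other hand, $k_q$ selections hit at least $k_q/2$ distinct children in expectation. Adding an independent symmetric vector cannot decrease an expected norm. Jensen's inequality and the monotonicity of $\varphi_q(j)/j$ now give $\mathbf E\|z^k_{\rm root}\|\ge2^{-d-1}\varphi(k)$.

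By the Paley–Zygmund inequality, there is a positive integer $t=O^*(1+D\varphi(N)/\varphi(k))$ such that $\|V\|>(D+1)A$ with probability $\Omega^*(1)$. For every such $V$, the threshold $A$ distinguishes noise from noise plus $V$ with constant advantage. By (H1),
$$\mathbf E\,\Psi(V)=\Omega^*(1).\tag{6}$$

**One jump hardly changes it.** Give player $j$ an additional jump $z$. Its $J+1$ jumps are independent and identically distributed, so $I(z;\text{transcript})\le s/J$ for every $y$. A jump is zero with probability at least $1/2$. Thus (H2) gives $\mathbf E\,h^2(\Pi_y,\Pi_{y+z^{(j)}})=O(s/J)$.

Since $y+z^{(1)}=(y+z^{(1,2)})+z^{(2)}$, the triangle inequality and translation invariance give
$$\mathbf E\,\Psi(z)=O(s/J).\tag{7}$$

**Comparing the two.** Fix $\xi$. Let $1-f_v$ and $1-g_v$ be the characteristic functions of $t\,z^k_v$ and $z^N_v$ at $\xi$. At a leaf, $f_v\le t^2g_v$, because $|\sin tu|\le t|\sin u|$.

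Suppose that $f_c\le\lambda g_c$ at depth $q$, and let $\bar g$ be the average of $g_c$ over the children of $v$. Since $g_v=1-(1-\bar g)^{N_q}\ge\frac12\min\{1,N_q\bar g\}$, we obtain
$$f_v\le\min\{1,k_q\lambda\bar g\}\le2\max\{1,\lambda k_q/N_q\}\,g_v.$$
At depth $r$ this yields $f_v\le2^dR_r\max\{1/R_r,\dots,1/R_d,\ t^2/R_d\}\,g_v$. Moreover, $f_{\rm root}$ is at most $k_1\cdots k_r$ times the average of $f_v$ at depth $r$. Summing over $\xi$ in (4) and using (7),
$$\mathbf E\,\Psi(V)\le O(s)\max\{1/R_r,\dots,1/R_d,\ t^2/R_d\}=O^*(s/S(D)).$$
Together with (6), this gives $s=\Omega^*(S(D))$. ∎

## 5. THE PASS HIERARCHY

We now prove Theorem 2. Constants in this section depend on $P$.

### 5.1 The norm

Let $c$ be a large power of two. Set $B_1=c_{P+1}=Y_{P+1}=1$. For $i=P,P-1,\dots,1$, define in turn
$$c_i=c\,Y_{i+1}^{3P+1},\qquad B_{i+1}=(c_iY_{i+1})^4,\qquad Y_i=c_i^2B_{i+1}c_{i+1}^3Y_{i+1}.$$
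Put $\mu_i=B_ic_i^3$ and $B=B_1\cdots B_{P+1}$. For $i\le P+1$, *layer* $i$ consists of the two levels
$$\nu_{2i-1}(a)=\max\{\|a\|_\infty,\ B_i^{-2/3}\|a\|_{3/2}\}\ \text{ on }\mathbb R^{\mu_i},\qquad\nu_{2i}=\ell_1\ \text{ on }\mathbb R^{c_i^2}.$$
The last level is trivial, so this is a cascade of depth $2P+1$. There are $Y_i$ leaves below a node of depth $2i-1$, and $n$ is a fixed power of $c$.

**LEMMA 8.** $S(2)\le B$.

PROOF. Fix $k,N$. Let $\rho_i$ and $E_i$ be the factors that layer $i$ contributes to $R_d$ and $E$. Since $\varphi_{2i-1}(j)=\max\{1,(j/B_i)^{2/3}\}$,
$$\rho_i^{1/4}E_i^{3/4}=\frac{\min\{N_{2i-1},B_i\}}{\min\{k_{2i-1},B_i\}}\sqrt{\frac{k_{2i}}{N_{2i}}}.$$
This is at most $B_ic_i$, and at most $B_i$ if $N_{2i}\ge k_{2i}$.

For $i\ge2$ we have $B_i\ge c_i$. Hence $1\le j/\varphi_{2i-1}(j)^2\le B_i$ for all $j\le\mu_i$, and so $E_i\le B_ic_i^2$.

Let $r_0$ lie in layer $i$. If $i=P+1$, then $\min\{R_d,E\}\le R_d^{1/4}E^{3/4}\le B$. Otherwise,
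$$\min\{R_{2i},E\}\le R_{2i}^{1/4}E^{3/4}\le B_1\cdots B_i\,c_i\,(B_{i+1}Y_{i+1})^{3/4}\le B_1\cdots B_{i+1}\le B.\qquad∎$$

### 5.2 The hard input

Use $T=P+1$ players. We generate a random tree of *labels*, each of which is an *anchor* or a *decoy*. A label $g$ of level $i$ carries a set $K(g)$ of nodes of depth $2i$. The initial label $b_0$ is an anchor of level 0 and carries the root.

* An anchor of level $i-1<P$ has $\mathrm{Poisson}(B_i)$ anchor children of level $i$. For each node carried by its parent, such a child picks a uniform child of that node. It carries all $c_i^2$ children of each picked node, listed in uniformly random order.
* An anchor of level $i-1\le P$ has, for each player, $\mathrm{Poisson}(\mu_i)$ decoy children owned by that player. A decoy of level $i-1\le P$ has $\mathrm{Poisson}(\mu_i)$ decoy children with the same owner. A decoy carries one uniform grandchild of each node carried by its parent.

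All choices are independent. The labels and their sets form the *configuration*. Each decoy of level $P+1$ adds an independent value $\zeta$ to its owner's noise at each leaf it carries. Transcript distributions are always conditioned on the configuration. The players' noises are then independent, so Section 4.1 applies.

Let $\eta_0$ be this configuration. Obtain $\eta_i$ from $\eta_{i-1}$ by giving $b_{i-1}$ one extra anchor child $b_i$, whose set and descendants follow the rules above.

We use the following iterated form of the Mecke equation [13, Theorem 4.1]. Fix a sequence of label types along a path from $b_0$, with Poisson means $\lambda_1,\dots,\lambda_l$. For every $f\ge0$,
$$\mathbf E\sum_gf(\eta_0,g)=\lambda_1\cdots\lambda_l\ \mathbf E\,f(\eta^+,g^+).\tag{8}$$
The sum runs over the endpoints of paths of these types. The configuration $\eta^+$ has one such path added, ending at $g^+$, and every added label also has ordinary descendants.

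For a set $K$ of nodes of equal depth, a *transversal* of $K$ is the random vector obtained by choosing a uniform leaf below each node of $K$ and placing a value $\zeta$ there, all independently.

**LEMMA 9.** *Put $\Phi=\prod_ic_i^2$. With probability $1-o(1)$, the total noise of $\eta_P$ has norm $O^*(\Phi)$, and a transversal of $K(b_P)$ has norm at least $\Phi/4$.*

PROOF. The norm of the transversal is the number of nonzero values among $\Phi$ copies of $\zeta$, which gives the second claim.

For the first, put $\Phi_i=\prod_{j>i}c_j^2$. We show by downward induction that the noise generated by a level-$i$ label and its descendants has norm $O^*(\Phi_i)$ at each node that the label carries. This is clear at level $P+1$.

Let a label of level $i-1$ carry $w$. With high probability it has $O^*(B_i)$ anchor children, and each child node of $w$ is used by $O(\log n)$ of its child labels. The anchors contribute $O^*(B_i)$ entries of size $O^*(c_i^2\Phi_i)$, and $\varphi_{2i-1}(B_i)=1$. The decoys contribute entries of size $O^*(\Phi_i)$, and $\varphi_{2i-1}(\mu_i)=c_i^2$. Both contributions have norm $O^*(\Phi_{i-1})$. A union bound over the polynomially many labels and nodes completes the proof. ∎

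### 5.3 Hiding one more layer

Let $\tau_i=i(T-1)$. Define $\psi_i=\mathbf E\,\Psi(V)$, where $\Psi$ refers to the first $\tau_i$ messages under $\eta_i$, and $V$ is a fresh transversal of $K(b_i)$. Clearly $\psi_0=0$.

Changing $y_j$ does not affect the conditional law of the other players' inputs given a prefix of the transcript. This has the following consequence.

**(H3)** Appending messages sent by players other than $j$ does not change $h(\Pi_y,\Pi_{y+v^{(j)}})$.

**LEMMA 10.** *For $1\le i\le P$,*
$$\psi_i=O\Big(Y_i^3\,\psi_{i-1}+\frac{s}{B_1\cdots B_{i+1}\,c_i}\Big).$$

PROOF. Let $\Pi_y$ be the law of the first $\tau_i$ messages under $\eta_{i-1}$. Let $*$ be the sender of message $\tau_{i-1}$, or player $T$ if $i=1$. This player is silent during messages $\tau_{i-1}+1,\dots,\tau_i$. Put $\kappa=Y_i^2\psi_{i-1}$.

*Step 1: cancelling noise at the silent player.* Call a random vector *small* if it is independent of $y$ and is a sum of $U$ terms with the following properties. The count $U$ is independent of $\eta_{i-1}$, and $\mathbf E\,U^2=O(Y_i^2)$. Given $U$ and $\eta_{i-1}$, each term is distributed as a transversal of $K(b_{i-1})$. The terms may be dependent.

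For small $v$, (H3), (H1) and the subadditivity of $\sqrt\Psi$ give $\mathbf E\,h^2(\Pi_y,\Pi_{y+v^{(*)}})=O(\kappa)$.

For a tuple $X$ independent of $y$, put $\bar X=X-(\sum_jX_j)^{(*)}$. This has sum zero, so we may translate $y$ by it. Hence, whenever $\sum_jX_j$ is small,
$$\mathbf E\,h^2(\Pi_{y+X},\Pi_{y+\bar X})=O(\kappa).\tag{9}$$

From now on, let $X$ be the tuple of noises generated by the descendants of $b_i$. Its sum is small. To see this, fix a descendant of level $P+1$, and fix a position in the random list for each anchor on the path from $b_i$ to it. These choices specify one independent uniform leaf below each node of $K(b_{i-1})$. There are $c_i^2$ choices at level $i$. At each later level $l$, their number is multiplied by a factor with second moment $O((\mu_lc_l^2)^2)$. Thus $\mathbf E\,U^2=O(Y_i^2)$.

Let $\mathbf E_X$ average over the values $\zeta$ only, with the configuration fixed. The transcript law under $\eta_i$ is $\Pi'_y=\mathbf E_X\Pi_{y+X}$. Define also $\bar\Pi_y=\mathbf E_X\Pi_{y+\bar X}$. By (9) and convexity,
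$$\mathbf E\,h^2(\Pi'_y,\bar\Pi_y)=O(\kappa).\tag{10}$$

*Step 2: information inside a decoy.* Fix a player $j\ne*$. Add to $\eta_{i-1}$ a decoy child $g$ of $b_{i-1}$ owned by $j$, and let $G$ be the noise of its ordinary descendants. Give $g$ one extra decoy child, and let $z$ be the noise generated by that child's subtree. Let $z'$ have the same positions as $z$ and fresh values.

In $\eta_0$, consider the labels reached by $i-1$ anchor steps followed by two decoy steps owned by $j$. Given the configuration, the noises of their subtrees are independent. Their informations in the transcript therefore sum to at most $s$. By (8) and (H2),
$$\mathbf E\,h^2\big(\mathbf E_G\Pi_{y+(G+z)^{(j)}},\ \mathbf E_G\Pi_{y+(G+z')^{(j)}}\big)=O(\iota),\qquad\iota=\frac{s}{B_1\cdots B_{i-1}\,\mu_i\mu_{i+1}}.$$
Again $\mathbf E_G$ averages over values only.

Both $G+z$ and $G+z'$ are small. Apply (9) and convexity to each side, and then translate $y$. This gives
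$$\mathbf E\,h^2\big(\mathbf E_G\Pi_{y+G^{(j,*)}},\ \mathbf E_G\Pi_{y+(G+z-z')^{(j,*)}}\big)=O(\iota+\kappa).\tag{11}$$

*Step 3: passing from decoys to the anchor.* Split $K(b_i)$ into sets $K_1,\dots,K_{c_i^2}$ by position in the random lists. Let $G_l$ be the noise below $K_l$ generated by the subtrees of those decoy children of $b_i$ that $j$ owns. Grow a fresh decoy child from $K_l$, and define $z_l,z'_l$ as in Step 2.

Each $K_l$ contains one independent uniform grandchild of every node of $K(b_{i-1})$. So, jointly with $\eta_{i-1}$ and including all positions, $(K_l,G_l,z_l,z'_l)$ has the same law as $(K(g),G,z,z')$. In particular, it satisfies (11).

Given the configuration, $\bar X$ is $G_l^{(j,*)}$ plus an independent zero-sum tuple. By convexity and translation invariance, averaging over that tuple cannot increase the left side of (11). Writing $\bar\Psi$ for the functions of Section 4.1 built from $\bar\Pi$, we obtain
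$$\mathbf E\,\bar\Psi_{j*}(z_l-z'_l)=O(\iota+\kappa).$$

With probability at least $1/2$, the fresh subtree reaches level $P+1$. In that case its first label at that level supplies a fresh transversal $V_l$ of $K_l$. Given the positions, $V_l$ is an independent summand of $z_l-z'_l$. The left inequality of (5) gives $\mathbf E\,\bar\Psi_{j*}(V_l)=O(\iota+\kappa)$.

A transversal $V$ of $K(b_i)$ is a sum of independent transversals of the $K_l$. The right inequality of (5) gives
$$\mathbf E\,\bar\Psi_{j*}(V)=O(c_i^2(\iota+\kappa)).$$
Using (10) at both $y$ and $y+V^{(j,*)}$ transfers this bound to $\Pi'$. The triangle inequality extends it to every pair of players. Hence $\psi_i=O(c_i^2(\iota+\kappa))$. Finally, $c_i^2\le Y_i$ and $c_i^2\iota\le s/(B_1\cdots B_{i+1}c_i)$. ∎

PROOF OF THEOREM 2. For $l>i$ we have $Y_l\le Y_{i+1}$. Also $B_{i+2}\cdots B_{P+1}\le Y_{i+1}$. Unrolling Lemma 10 gives
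$$\psi_P=O\Big(\sum_{i=1}^P\frac{s\,Y_{i+1}^{3P+1}}{B\,c_i}\Big)=O\Big(\frac{s}{Bc}\Big).$$

Use the configuration $\eta_P$, and let $V$ be a fresh transversal of $K(b_P)$. For an integer $t$, add $tV$ to the input of the player who sends message $\tau_P$. That player never speaks again, because $\tau_P+T-1=PT$. By (H3), (H1) and the subadditivity of $\sqrt\Psi$, the full transcripts with and without $tV$ are at expected squared Hellinger distance $O(t^2\psi_P)$.

By Lemma 9, some $t=O^*(D)$ lets any $D$-approximation distinguish these two inputs with constant advantage. Therefore
$$s=\Omega^*(Bc/D^2).$$
Choose $\gamma$ so that $n^\gamma=c^{1/4}$, and take $D=n^\gamma$. Lemma 8 then gives $s=\Omega(n^\gamma S(2))$. ∎
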